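# Graph Topology Learning from the Total Welfare of Network Games with Strictly Concave Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The total welfare of a network game has been proposed as a prior for graph learning. We determine how much of the graph it encodes. We consider contractive linear-quadratic games with nonnegative weights and unknown, agent-specific interaction functions that are $C^2$, increasing, and have negative second derivative. Only the sum of the equilibrium actions is observed, while the marginal benefits vary in an arbitrarily small open set. We classify all pairs of games that produce the same observations, with no genericity assumption. Among agents who influence someone, welfare always determines which pairs are linked. It also determines the directions and the column-normalized weights, unless some interaction functions solve an explicit cubic differential equation. In that case the only ambiguity is the reflection of circular-arc blocks. For networks in which every agent influences someone, we then give two polynomial-time reconstruction procedures. Both tolerate inverse-polynomial noise under quantitative regularity bounds. The first treats the interaction $\log(1+x)$ and uses about $2N^2$ welfare values for $N$ agents. The second treats unknown $C^6$ interaction functions under a rank condition on the network.

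## I. Introduction

Most methods for learning a graph need measurements at its nodes. Zhang, Liu, Wai and So [1], [2] brought in a different source of information, the *total welfare* of a game played on the graph. They use it as a regularizer and report better estimates when data are scarce. This raises a basic question: *which networks can total welfare tell apart?* The same question faces a seller who sets individual prices in a social network [3], [4] but records only total sales.

For the linear interaction function, the answer is disappointing. Welfare depends on the network only through $N$ Katz–Bonacich centralities [5]. For example, all $d$-regular graphs on $N$ nodes with a common edge weight have the same welfare at every vector of marginal benefits.

One might expect any curvature in the interaction to remove the ambiguity. This is false as well. Example 1 gives a smooth, strictly concave interaction function for which a directed ring and its reversal have identical welfare functions.

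This paper finds all such coincidences, and shows how to recover the network efficiently in two settings. The contributions are:

- We give a necessary and sufficient condition for two games to have the same welfare near a point, when their $C^2$ interaction functions satisfy $f'>0>f''$ (Theorem 1). In particular, welfare determines the edge set of **every undirected network**, even if the interaction functions are unknown and differ across agents.
- For the interaction $\log(1+x)$ used in [1], we recover in closed form every directed weighted network in which each agent influences someone (Theorem 2). The procedure uses $2(N+1)(N+2)$ noisy welfare values, within a factor $2+o(1)$ of the number of unknowns.
- For unknown $C^6$ interaction functions, we recover the normalized weights of such networks by linear regression, under a rank condition (Theorem 3). The condition holds for undirected graphs of girth at least five and minimum degree at least three. For $N\ge6$ it also holds with high probability after a small random perturbation of all weights.

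**Related Works.** Learning a graph from a game is studied in [6], [7], using the actions of individual agents. In [8], nonlinear responses are learned from individual actions on a known network. Economists have observed that second-order terms of an aggregate outcome depend on the network beyond its centralities [9], [10]. We solve the corresponding inverse problem for the game of [1].

The closest identifiability results are those of Vizuete and Hendrickx [11], who show that nonlinearity makes a few measured nodes sufficient; see also [12]. In [11] the graph is known, and cycles are unfolded using time delays. Uniqueness theorems for neural networks similarly use transients [13] or layers [14]. Here the graph is unknown, has arbitrary cycles, and is observed only at equilibrium.

Geometrically, the graph of the welfare function is a Minkowski sum of curves. Hypersurfaces with two such representations are the subject of the Lie–Wirtinger theorem [15], [16], whose standard form assumes a general position that sparse networks can violate. We do not use that theorem, but we borrow from its theory Abel's method of eliminating unknown functions by differentiation.

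## II. Preliminary: Total Welfare of a Network Game

Let $V=\{1,\dots,N\}$. Agent $i$ has marginal benefit $b_i>0$ and chooses $y_i\ge0$ to maximize
$$-\tfrac12y_i^2+y_i\Big(b_i+\sum_kW_{ik}f_k(y_k)\Big).$$
This is the game of [1], [4], with an interaction function $f_k$ for each agent. Throughout, we assume:

**H1.** $W\ge0$, $\operatorname{diag}(W)=0$, and $W\mathbf 1\le c\mathbf 1$ for some $c<1$. Each $f_k:\mathbb R_+\to\mathbb R_+$ is $C^2$, with $f_k(0)=0$, $0<f_k'\le1$ and $f_k''<0$.

Best responses contract the maximum norm. The Nash equilibrium $y(b)$ is therefore the unique solution of $y=b+Wf(y)$, and it is $C^2$ in $b$ by the implicit function theorem. The total welfare is
$$\mathsf{Wel}(b)=\mathbf 1^\top y(b).$$

We say that $i$ *listens to* $k$ if $W_{ik}>0$. Put $d_k=\sum_iW_{ik}$, and let $A=\{k:d_k>0\}$ be the set of *influential* agents. For $i,k\in A$, define
$$P_{ik}=W_{ik}/d_k,\qquad g_k=d_kf_k,$$
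and let $p_k\in\mathbb R^A$ be the $k$th column of $P$. Then
$$y_A=b_A+Pg(y_A),\qquad \mathsf{Wel}(b)=\mathbf 1^\top b+\sum_{k\in A}g_k(y_k).\tag{1}$$
So welfare can reveal at most $(A,P,g)$. It cannot separate the scale of $f_k$ from that of column $k$, or see how weights are divided among agents to whom nobody listens.

Our analysis uses marginal welfare as a coordinate system. Let
$$s=\nabla_{b_A}\mathsf{Wel}-\mathbf 1,\qquad H=\nabla^2_{b_A}\mathsf{Wel},\qquad K=-\begin{pmatrix}-s^\top\\ I\end{pmatrix}H^{-1}\begin{pmatrix}-s& I\end{pmatrix},$$
where $K$ is indexed by $\{0\}\cup A$. Since $1/g_k'$ is strictly increasing, the formula
$$\phi_k\big(1/g_k'(x)\big)=-g_k'(x)^3/g_k''(x)$$
defines a continuous positive function $\phi_k$. We associate with agent $k$ the line $L_k=p_k+\mathbb Re_k$. For a polynomial $q$ on $\mathbb R^A$, we write $q_k(z)=q(p_k-ze_k)$, and we use the convention $x_0=1$.

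**Lemma 1.** *Under H1, $s>0$ and $H$ is negative definite, so $b_A\mapsto s$ is a local $C^1$ diffeomorphism. Moreover,*
$$z_k:=\frac{1+p_k^\top s}{s_k}=\frac1{g_k'(y_k)},\tag{2}$$
*and for $Q=x_ix_j$ with $i,j\in\{0\}\cup A$,*
$$K_{ij}=\sum_{k\in A}s_k^{-1}\,(\phi_kQ_k)(z_k).\tag{3}$$

The proof is in Appendix A. The right side of (3) is an explicit function of $s$, in which the equilibrium equation no longer appears. Note also that $A=\{k:\partial_k\mathsf{Wel}>1\}$.

## III. Graph Learning from Total Welfare

### A. Games with the Same Welfare

The following operation describes all nontrivial ambiguities.

**Definition 1.** Let $C\subseteq A$. Give each $k\in C$ numbers $0\le\alpha_k<\beta_k$ and a clockwise arc $I_k$ of a circle, with all endpoints distinct. Matrices $P$ and $\tilde P$ are *mirror images on $C$* if both of the following hold.

1. For distinct $k,l\in C$, we have $P_{lk}=\beta_l$ if $I_l$ contains the first endpoint of $I_k$, and $P_{lk}=\alpha_l$ otherwise. The entry $\tilde P_{lk}$ follows the same rule with the last endpoint of $I_k$.
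2. For each $l\in A\setminus C$, all the entries $P_{lk},\tilde P_{lk}$ with $k\in C$ are equal.

Reflecting the circle exchanges first and last endpoints, which explains the name.

**Theorem 1.** *Consider two games on $V$ satisfying H1, with equilibria $y^0,\tilde y^0$ at $b^0>0$. Their welfare functions coincide near $b^0$ if and only if they have the same value and gradient at $b^0$, and there is a possibly empty family of disjoint blocks $C\subseteq A$ with the following properties.*

*(a) If $k\in A$ lies in no block, then $p_k=\tilde p_k$, and $g_k'(y_k^0+x)=\tilde g_k'(\tilde y_k^0+x)$ for all small $|x|$.*

*(b) On each block $C$, the matrices $P,\tilde P$ are mirror images. There is a constant $\kappa>0$ such that, for every $k\in C$, both $g_k$ near $y_k^0$ and $\tilde g_k$ near $\tilde y_k^0$ solve*
$$\kappa(\beta_k-\alpha_k)\,g''=-g'(1+\alpha_kg')(1+\beta_kg').\tag{4}$$

The proof, in Appendix B, turns (3) into a conservation law for a flow along the lines $L_k$ and $\tilde L_k$. The closed tours of this flow produce the circles.

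Call $f$ *exceptional* if, on some interval,
$$f''=-\theta f'(1+\alpha f')(1+\beta f')\qquad\text{with }\theta>0,\ 0\le\alpha<\beta.$$
The functions $\log(1+x)$, $1-e^{-x}$ and $x/(1+x)$ are not exceptional, since for them $-f''$ equals $f'^2$, $f'$ and $2f'^{3/2}$, respectively.

**Corollary 1.** *Suppose two games satisfying H1 have the same welfare on a nonempty open set.*

*(i) They have the same set $A$. Two agents of $A$ are linked in at least one direction in one game if and only if they are so in the other. If both networks are undirected, their edge sets are equal.*

*(ii) If no $f_k$ of the first game is exceptional, then $P=\tilde P$.*

*(iii) Suppose in addition that all $f_k,\tilde f_k$ are analytic on $(0,\infty)$ and have slope $1$ at $0$. Then $W_{ik}=\tilde W_{ik}$ and $f_k=\tilde f_k$ for all $i,k\in A$.*

Thus the two priors tested in [1] differ sharply. As $b$ varies, the linear prior sees $N$ numbers. The logarithmic prior distinguishes any two networks in which every agent is influential.

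The exception in (ii) does occur.

**Example 1.** Let $N\ge3$, let $W$ be a directed ring with weights $c\in(0,1)$, and give every agent the function
$$f(x)=\tfrac2c\log\big(1+c-ce^{-x/2}\big).$$
This game satisfies H1 and all the assumptions of [1]. The function $g=cf$ solves (4) with $(\alpha_k,\beta_k,\kappa)=(0,1,2)$. The arcs $I_k=[k,k+\tfrac32]$ of $\mathbb R/N\mathbb Z$ show that the two orientations of the ring are mirror images. At $b^0=\mathbf 1$, symmetry gives them the same welfare and gradient. By Theorem 1 and analyticity, $W$ and $W^\top$ have the same welfare for every $b>0$.

In exponential variables, the equilibrium equations of this example are of the Nahm type, which [17] relates to independence polynomials.

### B. Efficient Algorithm for the Logarithmic Interaction

We now query welfare at points of a cube $\mathcal B=b^0+[-\rho,\rho]^N$ in the positive orthant. Each answer has an arbitrary error of size at most $\eta>0$. One parameter measures the conditioning.

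**H2.** Every agent is influential, and each $f_k$ is $C^6$. A number $\Lambda\ge2$ bounds $N$, $1/\rho$, $1/(1-c)$ and every $1/d_k$. It also bounds $1/f_k'$, $1/|f_k''|$ and $|f_k^{(j)}|$ for $1\le j\le6$, at the actions $y_k(b)$ with $b\in\mathcal B$.

For $f_k(x)=\log(1+x)$, the bounds on $f_k$ are polynomial in $\|b^0\|_\infty/(1-c)$. For this function, (2) reads $1+y_k=\sum_iW_{ik}(1+s_i)/s_k$. Summing over $k$ gives
$$\mathsf{Wel}+N=\sum_{i,k}W_{ik}\,\frac{1+s_i}{s_k}.\tag{5}$$
This identity is *linear in $W$*, and it involves only welfare and its gradient.

To isolate one pair of agents, let $v=H^{-1}\nabla\mathsf{Wel}$, let $\partial_vH$ be the derivative of $H(b)$ along $v$, and put
$$G=H^{-1}(\partial_vH)H^{-1}-H^{-1}.$$
Differentiating (5) twice with respect to $s$ yields (Appendix D)
$$G_{ik}=\frac{W_{ik}}{s_k^2}+\frac{W_{ki}}{s_i^2}\qquad(i\ne k).\tag{6}$$
So the off-diagonal support of $G$ is exactly the set of linked pairs. A second point separates the two directions.

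> **Two-point procedure.** Set $\gamma=\eta^{1/12}$.
>
> 1. At $b=b^0$, estimate $s$ and $H$ by forward differences with step $\gamma^4$, and compute $v$. Estimate $H$ at $b+\gamma^2v$ in the same way. Estimate $\partial_vH$ by the difference quotient, and form $G$.
> 2. Repeat step 1 at $b^1=b^0+\gamma H^{-1}(s_1,2s_2,\dots,Ns_N)^\top$, where $s,H$ are the estimates at $b^0$.
> 3. For each pair $\{i,k\}$, solve the two copies of (6) for $\hat W_{ik}$ and $\hat W_{ki}$.

**Theorem 2.** *Assume H1, H2 and $f_k(x)=\log(1+x)$ for all $k$. There is an absolute constant $C_0$ such that, if $\eta\le\Lambda^{-C_0}$, the two-point procedure satisfies*
$$\max_{i\ne k}|\hat W_{ik}-W_{ik}|\le\Lambda^{C_0}\eta^{1/12}.$$
*It uses $2(N+1)(N+2)$ queries in $\mathcal B$ and $O(N^3)$ arithmetic operations.*

This query count is within a factor $2+o(1)$ of the best possible for procedures whose queries depend continuously on earlier answers. Indeed, even without noise, the answers to such a procedure are a continuous function of the $N(N-1)$ weights. By invariance of domain, fewer than $N(N-1)$ answers cannot determine them.

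### C. Efficient Algorithm for Unknown Interaction Functions

For each $k$, let $X^{(k)}$ be the matrix with rows indexed by the pairs $\{i,l\}\subseteq V\setminus\{k\}$, columns indexed by $j\in V$, and entries
$$X^{(k)}_{\{i,l\},j}=(P_{ij}-P_{il})(P_{lj}-P_{li}).$$
Put $\sigma(P)=\min_k\min_{\|u\|=1}\|X^{(k)}u\|$. Our rank condition is a lower bound on $\sigma(P)$. It concerns only the network.

**Proposition 1.** *(i) Suppose each agent has three listeners, no two of whom are linked or listen to another common agent. Then $\sigma(P)\ge P_{\min}^2$, where $P_{\min}$ is the least positive entry of $P$. This covers every undirected graph of girth at least five and minimum degree at least three.*

*(ii) Suppose $N\ge6$ and the off-diagonal entries of $W$ are independent, lie in $[0,1]$, and have densities at most $\vartheta$. Then $\mathbb P(\sigma(P)\le\epsilon)\le9N^5\vartheta\sqrt\epsilon$.*

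Regard $K$ as a function of $s$, and extend it to $\bar K(\tau,s)=\tau^{-1}K(s/\tau)$. Write $\partial_0=\partial_\tau$ and $\partial_i=\partial_{s_i}$. Define a linear functional on polynomials of degree at most five by
$$\mathcal T(x_ix_jx_{a_1}x_{a_2}x_{a_3})=\partial_{a_1}\partial_{a_2}\partial_{a_3}\bar K_{ij}\big(1,s(b^0)\big).$$
Appendix E shows that the order of the indices is immaterial. Since $\nabla_s=H^{-1}\nabla_b$, the functional can be computed from the first five derivatives of welfare at $b^0$. The next procedure adapts Sylvester's catalecticant method [18] from points to lines.

> **Regression procedure.** Set $\gamma=\eta^{1/6}$.
>
> 1. Estimate the first five derivatives of welfare at $b^0$ by forward differences with step $\gamma$. Form the resulting estimate $\hat{\mathcal T}$.
> 2. For each $k\ne l$, consider $Q=x_k(x_l-w)+Q^\circ$, where $w\in\mathbb R$ and $Q^\circ$ is a polynomial of degree at most two that does not involve $x_k$. Minimize
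> $$\sum_m\hat{\mathcal T}(mQ)^2+\gamma^2\|Q\|^2.$$
> Here $m$ runs over the monomials of degree at most three, and $\|Q\|$ is the Euclidean norm of the coefficients. Output $\hat P_{lk}=w$.

**Theorem 3.** *Assume H1, H2 and $\sigma(P)\ge1/\Lambda$. There is an absolute constant $C_0$ such that, if $\eta\le\Lambda^{-C_0}$, the regression procedure satisfies*
$$\max_{l\ne k}|\hat P_{lk}-P_{lk}|\le\Lambda^{C_0}\eta^{1/6}.$$
*It uses $\binom{N+5}5$ nonadaptive queries in $\mathcal B$, $N^{O(1)}$ arithmetic operations, and no knowledge of the functions $f_k$.*

## IV. Conclusions

Under H1, the local response of total welfare determines the normalized network among influential agents, up to circular-arc reflections that require exceptional interaction functions. In the settings of Theorems 2 and 3, reconstruction also takes polynomial time and tolerates inverse-polynomial noise. These results require varying every agent's marginal benefit. They neither use nor test the conjecture of [1] that real networks maximize welfare. The noise exponents have not been optimized, and we leave open whether efficient recovery with unknown, non-exceptional interactions is possible without a rank condition.

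## Appendix A. Proof of Lemma 1 and a Differentiation Rule

*Proof of Lemma 1.* Let $D=\operatorname{Diag}(g_k'(y_k))$ and $R=(I-PD)^{-1}$. The matrix $PD$ is nonnegative with row sums at most $c$. Hence $R\ge I$ entrywise and $\|R\|_\infty\le1/(1-c)$.

By (1), $dy_A=R\,db_A$ and $s=R^\top D\mathbf 1$. Thus $s_k\ge g_k'>0$ and $s=D(\mathbf 1+P^\top s)$, which is (2). Differentiating this last identity gives
$$H=R^\top\operatorname{Diag}(s_kg_k''/g_k')\,R\prec0.$$
The $k$th column of $R^{-1}$ is $-g_k'(p_k-z_ke_k)$, so
$$-H^{-1}=\sum_ks_k^{-1}\phi_k(z_k)(p_k-z_ke_k)(p_k-z_ke_k)^\top.$$
Finally, $-s^\top(p_k-z_ke_k)=1$ by (2), and (3) follows. ∎

Let $\ell=p_\ell+\mathbb Re_k$ be any axis-parallel line, where the $k$th coordinate of $p_\ell$ is zero. Write
$$k(\ell)=k,\qquad z_\ell=(\tau+p_\ell^\top s)/s_k,\qquad q_\ell(z)=q(p_\ell-ze_k).$$
For a polynomial $q$ of degree at most $m$, let $\mathcal D_m[q]$ be the operator obtained by homogenizing $q$ to degree $m$ with $x_0$, and then replacing $x_0$ by $\partial_\tau$ and each $x_i$ by $\partial_{s_i}$.

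**Lemma 2.** *For continuous $h$, in the sense of distributions on $\{s_k>0\}$,*
$$\mathcal D_m[q]\big(s_k^{-1}h(z_\ell)\big)=s_k^{-m-1}(q_\ell h)^{(m)}(z_\ell).$$

*Proof.* For affine $\lambda$, we have $\mathcal D_1[\lambda]z_\ell=\lambda_\ell(z_\ell)/s_k$ and $\mathcal D_1[\lambda]s_k=-\lambda_\ell'$. For smooth $h$, it follows that
$$\mathcal D_1[\lambda]\big(s_k^{-j-1}h^{(j)}\big)=s_k^{-j-2}\big(\lambda_\ell h^{(j+1)}+(j+1)\lambda_\ell'h^{(j)}\big)=s_k^{-j-2}(\lambda_\ell h)^{(j+1)}.$$
Induction proves the rule for products of $m$ affine functions, and linearity proves it for all $q$. For continuous $h$, mollify and pass to the limit in the coordinates $(z_\ell,s)$. ∎

## Appendix B. Proof of Theorem 1

We first restate the conditions on $g_k$. The inverse of $y\mapsto z=1/g_k'(y)$ has derivative $z\phi_k(z)$. So, when $p_k=\tilde p_k$ and the gradients agree at $b^0$, the condition in (a) is equivalent to $\phi_k=\tilde\phi_k$ near the common value of $z_k$. Direct substitution shows that (4) is equivalent to
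$$\phi_k(z)=\kappa\Big(\frac1{z+\alpha_k}-\frac1{z+\beta_k}\Big).\tag{7}$$

**Necessity.** The games have the same $A$, the same map $b_A\mapsto s$, and the same $K$. Let $A^*=\{k\in A:p_k\ne\tilde p_k\}$. Form a list of distinct lines $\ell$, each with a continuous function $h_\ell$:

- For $k\in A^*$, take $L_k$ with $\phi_k$, and $\tilde L_k$ with $-\tilde\phi_k$.
- For $k\in A\setminus A^*$, take $L_k$ with $\phi_k-\tilde\phi_k$.

Subtract the two versions of (3) and homogenize. For every $Q$ of degree at most two,
$$\sum_\ell s_{k(\ell)}^{-1}(h_\ell Q_\ell)(z_\ell)=0\tag{8}$$
on a convex open neighborhood of $(\tau,s)=(1,s(b^0))$.

*Step 1: each $h_\ell$ is rational.* For each other line in the list, choose an affine function that vanishes on it but not identically on $\ell$. Let $q$ be the product of these functions, and $m$ their number. Apply $\mathcal D_m[q]$ to (8) with $Q=1$. Lemma 2 gives $(q_\ell h_\ell)^{(m)}=0$. Hence $h_\ell$ agrees on its interval with a rational function whose poles are real.

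From now on, (8) is an identity of rational functions. We expand it in partial fractions in $\tau$, over the field $\mathbb R(s)$.

*Step 2: $h_\ell(z)=O(z^{-2})$ at infinity.* Fix $k$ and take $Q=x_k^2$. Let $\sum_ja_{\ell j}z^j$ be the polynomial part of $h_\ell Q_\ell$. The polynomial part of (8) is
$$\sum_{\ell,j}a_{\ell j}(\tau+p_\ell^\top s)^js_{k(\ell)}^{-j-1}=0.$$
Only lines of direction $k$ contribute negative powers of $s_k$, and their numerators do not involve $s_k$. Thus, for every $j$,
$$\sum_{\ell:\,k(\ell)=k}a_{\ell j}(\tau+p_\ell^\top s)^j=0.$$
There are at most two such lines, and their linear forms are not proportional. So their coefficients $a_{\ell j}$ vanish for $j\ge1$. On these lines $Q_\ell=z^2$, which proves the claim.

*Step 3: all poles are simple, and the residues cancel.* Take $Q=1$. A term $(z+x)^{-j}$ of $h_\ell$ contributes
$$\frac{s_{k(\ell)}^{\,j-1}}{(\tau+u^\top s)^j},\qquad u=p_\ell+xe_{k(\ell)}\in\ell.$$
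For fixed $u$ and $j$, these contributions must cancel. Distinct lines through $u$ have distinct directions, so for $j\ge2$ the numerators are linearly independent. Hence only $j=1$ occurs.

We can therefore write $h_\ell(z)=\int(z+x)^{-1}d\nu_\ell(x)$ for a finitely supported signed measure $\nu_\ell$. It has total mass zero by Step 2. Place $\nu_\ell$ on $\ell$ through $x\mapsto p_\ell+xe_{k(\ell)}$. The cancellation for $j=1$ then says
$$\sum_\ell\nu_\ell=0\quad\text{as a measure on }\mathbb R^A.\tag{9}$$

*Step 4: each nonzero measure has two atoms.* Project (9) onto coordinate $k$. Lines of other directions project to points and contribute zero. If $k\notin A^*$, we obtain $\phi_k=\tilde\phi_k$, which proves (a) for $k$; set $\nu_k=0$ in this case. If $k\in A^*$, we find that $\phi_k$ and $\tilde\phi_k$ are represented by the same measure $\nu_k$ on $\mathbb R$. This measure is nonzero because $\phi_k>0$.

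For $k\in A^*$, write $k\sim l$ if $P_{lk}\ne\tilde P_{lk}$. At least one such $l$ exists. Projecting (9) onto the coordinates $(k,l)$ gives
$$\nu_k\otimes(\delta_{P_{lk}}-\delta_{\tilde P_{lk}})=-(\delta_{P_{kl}}-\delta_{\tilde P_{kl}})\otimes\nu_l.$$
The left side is nonzero. Hence $l\in A^*$ and $l\sim k$, and for some $\lambda\ne0$,
$$\nu_k=\lambda(\delta_{P_{kl}}-\delta_{\tilde P_{kl}}),\qquad\nu_l=-\lambda(\delta_{P_{lk}}-\delta_{\tilde P_{lk}}).$$
Thus $\nu_k=\kappa_k(\delta_{\alpha_k}-\delta_{\beta_k})$ with $0\le\alpha_k<\beta_k$. Positivity of $\phi_k$ gives $\kappa_k>0$, and $k\sim l$ implies $\kappa_k=\kappa_l=|\lambda|$.

We take as blocks the connected components of $\sim$. On each block, (7) holds in both games with a single constant $\kappa$.

*Step 5: construction of the circles.* For $k\in A^*$, define two directed steps in $\mathbb R^A$:
$$k^+:\ p_k+\alpha_ke_k\to p_k+\beta_ke_k,\qquad k^-:\ \tilde p_k+\beta_ke_k\to\tilde p_k+\alpha_ke_k.$$
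Give both steps the flow $\kappa_k$. By (9), flow is conserved at every point, so every step lies on a directed cycle.

Fix a block $C$ and a cycle through one of its steps. Coordinate $k$ changes only during $k^+$ and $k^-$, so the cycle contains both or neither. If it contains $k^\pm$ and $k\sim l$, then coordinate $l$ differs between these two steps, so the cycle also contains $l^\pm$. Hence it contains all steps of $C$.

Place the steps of the cycle clockwise on a circle, and let $I_k$ run from $k^+$ to $k^-$. For $l$ on the cycle, coordinate $l$ equals $\beta_l$ inside $I_l$ and $\alpha_l$ outside it. It equals $P_{lk}$ at $k^+$ and $\tilde P_{lk}$ at $k^-$. This proves part 1 of Definition 1. It also shows that, for agents on the cycle, $k\sim l$ exactly when the chords $k^+k^-$ and $l^+l^-$ cross.

Now let $l\in A\setminus C$. If $l$ is not on the cycle, coordinate $l$ is constant along it. Otherwise, no chord of $C$ crosses the chord of $l$. The chords of $C$ are connected by crossings, so they all lie on one side of that chord. In both cases coordinate $l$ has a single value on the steps of $C$, which proves part 2.

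**Sufficiency.** Equal gradients at $b^0$ give the same $A$ and the same $s(b^0)$. We compare the two versions of (3) as functions of $s$ near $s(b^0)$. Agents outside the blocks contribute equally.

For a block $C$, Definition 1 says that the steps $k^\pm$, $k\in C$, form a closed tour when taken in the order of the arc endpoints. Put $\Psi(u)=Q(u)/(1+u^\top s)$, and let $a_k$ be the coefficient of $x_k^2$ in $Q$. By (7) and partial fractions,
$$s_k^{-1}(\phi_kQ_k)(z_k)=\kappa\big[\Psi(p_k+\alpha_ke_k)-\Psi(p_k+\beta_ke_k)\big]+\kappa(\beta_k-\alpha_k)a_k/s_k.$$
The last term is the same in both games. The difference of their contributions from $C$ is therefore the sum of $\kappa[\Psi(\text{start})-\Psi(\text{end})]$ over a closed tour, which is zero.

So the games have the same $H^{-1}$ as a function of $s$. This matrix is the Jacobian of the local inverse $s\mapsto b_A$, and both inverses send $s(b^0)$ to $b_A^0$. Hence the gradients of welfare agree near $b^0$. Since the values agree at $b^0$, the welfare functions agree near $b^0$. ∎

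## Appendix C. Proof of Corollary 1

(i) Suppose $P_{lk}\ne\tilde P_{lk}$. Then $k$ and $l$ lie in one block, and the endpoints of their arcs interlace. One of the two arcs contains the first endpoint of the other, and one contains the last endpoint of the other. So both $P_{kl}+P_{lk}$ and $\tilde P_{kl}+\tilde P_{lk}$ are positive. For every other pair the entries agree. In an undirected network, agents outside $A$ are isolated.

(ii) If $g_k$ solves (4) on an interval, then $f_k=g_k/d_k$ is exceptional. So there are no nonempty blocks.

(iii) Both welfare functions are analytic, so they agree for all $b>0$. By (ii) and (2), $g_k'(y_k(b))=\tilde g_k'(\tilde y_k(b))$. Hence $R=\tilde R$, and $y_A-\tilde y_A$ is constant. Letting $b\to0$ shows that the constant is zero. Since $y_k(b)$ takes every positive value and $g_k(0)=\tilde g_k(0)=0$, we get $g_k=\tilde g_k$. Finally, $d_k=g_k'(0)=\tilde d_k$. ∎

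## Appendix D. Proof of Theorem 2

Write $O^*(t)$ for a quantity bounded by $\Lambda^{O(1)}t$, with an absolute exponent. We first record bounds that hold on $\mathcal B$ under H1 and H2, for any interaction functions.

Repeatedly differentiate $dy=R\,db$ and $dR=RP(dD)R$. Each derivative of welfare of order at most six is then a sum of $N^{O(1)}$ products of bounded length, whose factors are entries of $R$ and $W$ and derivatives of the $f_k$. These derivatives are therefore $O^*(1)$. By Lemma 1, so are $H^{-1}$, $s_k^{\pm1}$, $z_k$, $\phi_k^{\pm1}$ and $\phi_k'$.

By Taylor's theorem, a forward difference of order $j\le5$ with step $h\le1$ has error $O^*(h+\eta h^{-j})$. When $C_0$ is large enough, all queries below lie in $\mathcal B$, and inverting the estimate of $H$ multiplies its error by $O^*(1)$.

To prove (6), regard welfare as a function of $s$. Its gradient is $H^{-1}(\mathbf 1+s)=v$. By symmetry of third derivatives, $(dH)v=(\partial_vH)\,db$. Hence
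$$dv=H^{-1}ds-H^{-1}(dH)v=-G\,ds.$$
So $-G$ is the Hessian of welfare in $s$, and (6) is the mixed derivative of (5).

In step 1 of the procedure, $s$, $H$ and $v$ have error $O^*(\gamma^4)$. Thus $\partial_vH$ and $G$ have error $O^*(\gamma^2)$. The same holds at $b^1$, where Taylor's theorem gives
$$s_k(b^1)=s_k(b^0)\big(1+k\gamma+O^*(\gamma^2)\big).$$
Up to sign, the determinant of the system for $\{i,k\}$ is therefore
$$\frac{2(k-i)\gamma+O^*(\gamma^2)}{s_i(b^0)^2\,s_k(b^0)^2},$$
whether we use the true or the estimated coefficients. The inverse of the system thus has norm $O^*(1/\gamma)$. The true weights satisfy the estimated system up to $O^*(\gamma^2)$, so the final error is $O^*(\gamma)$.

The procedure estimates four Hessians, each from $(N+1)(N+2)/2$ values. It performs a bounded number of $N\times N$ matrix operations and solves $\binom N2$ systems of size two. ∎

## Appendix E. Proof of Theorem 3

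All quantities are evaluated at $b^0$. By (3) and Lemma 2,
$$\mathcal T(q)=\sum_js_j^{-4}(\phi_jq_j)'''(z_j)\qquad(\deg q\le5).\tag{10}$$
In particular, $\mathcal T$ is well defined. The bounds of Appendix D show that $\hat{\mathcal T}-\mathcal T$ is $O^*(\gamma)$ on each monomial. Fix $k\ne l$.

*A near-perfect fit exists.* For $i\ne i'$, the quadratic
$$Q^{ii'}=(x_i-P_{ii'})(x_{i'}-P_{i'i})$$
is constant on every line $L_j$. Indeed, it vanishes on $L_i$ and $L_{i'}$, and neither of its variables changes along any other line. For pairs avoiding $k$, these constants form the rows of $X^{(k)}$.

Since $\sigma(P)\ge1/\Lambda$, for each $j$ there is a linear combination $E_j$ of the quadratics avoiding $k$ that equals $1$ on $L_j$ and $0$ on the other lines. It satisfies $\|E_j\|=O^*(1)$ and does not involve $x_k$.

The polynomial $Q^*=Q^{kl}-\sum_jQ^{kl}(p_j)E_j$ is feasible for the regression, has norm $O^*(1)$, and vanishes on all the lines. By (10), its objective value is $O^*(\gamma^2)$. The minimizer $Q$ therefore satisfies
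$$\|Q\|=O^*(1),\qquad\mathcal T(mQ)=O^*(\gamma)\quad\text{for all monomials $m$ of degree at most }3.\tag{11}$$

*Every near-perfect fit has nearly the right coefficient.* For $r\in\{2,3\}$, put
$$u^{(r)}=(x_k+z_k)^r-\sum_{j\ne k}(P_{kj}+z_k)^rE_j.$$
This polynomial has degree at most three and norm $O^*(1)$. It vanishes on $L_j$ for $j\ne k$, and its restriction to $L_k$ is $(z_k-z)^r$. By (10),
$$\mathcal T(u^{(3)}Q)=-6s_k^{-4}(\phi_kQ_k)(z_k),\qquad\mathcal T(u^{(2)}Q)=6s_k^{-4}(\phi_kQ_k)'(z_k).$$
Both are $O^*(\gamma)$ by (11). Since $s_k$, $1/\phi_k$ and $\phi_k'$ are $O^*(1)$, we obtain first $Q_k(z_k)=O^*(\gamma)$ and then $Q_k'(z_k)=O^*(\gamma)$. But $Q_k'=w-P_{lk}$, which proves the error bound.

The queries are the points $b^0+\gamma n$, where $n$ is a nonnegative integer vector with $\mathbf 1^\top n\le5$. There are $\binom{N+5}5$ of them. Each regression is a least-squares problem of polynomial size. ∎

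## Appendix F. Proof of Proposition 1

(i) Given $k$ and $j$, choose two of the three listeners of $j$, say $i$ and $l$, that differ from $k$. Row $\{i,l\}$ of $X^{(k)}$ equals $P_{ij}P_{lj}e_j^\top$. These $N$ rows form a diagonal submatrix with entries at least $P_{\min}^2$.

(ii) We use a leave-one-out argument, as in [19]. Fix $k$ and $j$. Let $k'=k$ if $k\ne j$, and otherwise choose any $k'\ne j$. Condition on every column of $W$ except the $j$th, which we call $u$.

The matrix $X^{(k)}$ has $\binom{N-2}2\ge N$ rows whose pairs avoid $j$ and $k'$. On these rows, the columns other than $j$ do not depend on $u$. Choose a unit vector $\lambda$ supported on these rows and orthogonal to those $N-1$ columns. With $d=\mathbf 1^\top u\le N$, the distance from column $j$ to the span of the others is at least $|q(u)|/N^2$, where
$$q(u)=\sum_{\{i,l\}}\lambda_{il}(u_i-dP_{il})(u_l-dP_{li}).$$

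The mixed derivative of $q$ along $e_i-e_{k'}$ and $e_l-e_{k'}$ is $\lambda_{il}$, and some $|\lambda_{il}|$ is at least $1/N$. Hence $|\partial_a\partial_{a'}q|\ge1/(4N)$ for some $a,a'\ne j$. Integrating over $u_{a'}$ gives
$$\mathbb P(|\partial_aq|\le\sqrt t)\le8N\vartheta\sqrt t.$$
As a function of $u_a$, the set where $|\partial_aq|>\sqrt t$ consists of at most two intervals, and $q$ is monotone on each. Within them, the set where $|q|\le t$ has length at most $4\sqrt t$. Thus $\mathbb P(|q|\le t)\le9N\vartheta\sqrt t$.

Finally, the least singular value of $X^{(k)}$ is at least $N^{-1/2}$ times the least distance from a column to the span of the others. Take $t=N^{5/2}\epsilon$ and a union bound over the $N^2$ pairs $(k,j)$. ∎
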